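# 1-WL Classes in Which Almost Every Graph Is Hard for Individualization and Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualization and refinement (IR) underlies practical isomorphism solvers and graph neural networks, such as GNN-IR, that are designed to go beyond the 1-dimensional Weisfeiler–Leman test (1-WL). Its known hard instances are assembled from gadgets, while the standard uniform random graph models are easy. One may therefore hope that a little individualization suffices for a *typical* graph among those that 1-WL cannot tell apart. We show that this can fail as badly as in the worst case. For every large $n$ there is a 1-WL equivalence class of sparse connected $n$-vertex graphs, with color cells of size at most four, in which all but an exponentially small fraction of the labeled graphs have Weisfeiler–Leman dimension $\Omega(n)$. On these graphs, every IR solver whose operators are no stronger than a fixed level of the WL hierarchy needs $2^{\Omega(n)}$ search nodes, even with perfect automorphism pruning. The class carries a polynomial-time invariant label that GNN-IR, with $o(n)$ individualizations and random tie-breaking, predicts with only exponentially small advantage over chance. Our classes come from random templates of mean degree $\mu$. For every $\mu\neq3$ we determine, up to $o(n)$ bits, how much information WL of dimension between $2$ and $o(n)$ misses. The loss is linear exactly when $\mu^*<\mu<3$, where $\mu^*\approx2.89$.

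## 1 Introduction

Message passing graph neural networks (GNNs) distinguish no more graphs than 1-WL (Xu et al. 2019; Morris et al. 2019). They see only the *1-WL class* of their input, that is, the sizes of its stable color cells and the numbers of neighbors between cells. More expressive architectures are built to tell apart the graphs within such a class.

Isomorphism solvers do this by *individualization and refinement*: they give one vertex a new color, refine, and branch over the choices (McKay and Piperno 2014). Dupty and Lee (2022) turned this procedure into a network, GNN-IR, which learns to select $k$ vertices in each of $L$ layers and merges the resulting branches. Their motivation is that IR is fast in practice, so that small $k$ and $L$ may replace expensive higher-order networks. They leave the power and the limitations of this approach open.

Worst-case lower bounds do not settle the matter. They use parity gadgets, and almost any rewiring destroys most of the gadgets. For example, a cubic gadget of Cai, Fürer, and Immerman (1992) survives with probability $2/9$ when its edges are redrawn within the same color cells. This suggests the following question. *Given everything that message passing knows about a graph, is a uniformly random graph consistent with that knowledge identified by a few individualizations, or by a low level of the WL hierarchy?*

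In this paper we answer the question negatively. We give 1-WL classes, with cells of size at most four, in which almost every labeled graph has linear WL dimension. Almost every member also has an exponential search tree under every IR solver whose operators are bounded by a fixed WL level. On the uniform distribution over such a class, GNN-IR with random tie-breaking needs $kL=\Omega(n)$ to predict a simple invariant noticeably better than chance.

The hardness comes from a phase transition. Every member of our classes encodes a linear system over $\mathbb F_2$, and a uniform member encodes a random one. In a narrow range of densities this system has linearly many dependencies, almost none of which can be found by local reasoning. We determine this range exactly.

## 2 Related Work

Average-case results for refinement algorithms have been positive. Color refinement identifies almost all graphs (Babai, Erdős, and Selkow 1980). Binomial random graphs of any density typically have WL dimension at most two (Anastos, Kwan, and Moore 2024; see also Verbitsky and Zhukovskii 2024). Simple refinement methods also canonically label random regular graphs (Bollobás 1982; Isaev et al. 2026). Uniform distributions with prescribed refinement data serve as null models in network science (Newman and Martin 2014; Stamm et al. 2023). We know of no earlier bound of order $n^{\Omega(1)}$ on the WL dimension of a typical member of a 1-WL class.

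In the worst case, Cai, Fürer, and Immerman (1992) proved a linear lower bound on the WL dimension. Neuen and Schweitzer (2018) proved an exponential lower bound for IR, using the multipedes of Gurevich and Shelah (1996). Their instances, like those of O'Donnell et al. (2014) and Dawar and Khan (2019), insert fixed gadgets into a random incidence structure. We obtain bounds of the same order when the wiring between all cells is uniformly random. Worst-case comparisons between individualizing networks and the WL hierarchy are given by Soeteman and ten Cate (2025).

Several of our tools are known. The reduction of cells of size four to linear algebra is developed by Fuhlbrück, Köbler, and Verbitsky (2021). Our pebble game strategy uses the expansion argument of Ben-Sasson and Wigderson (2001) and Grigoriev (2001). Counting equivalent search nodes through a closure operator follows Neuen and Schweitzer (2018), although their graphs are rigid and ours have exponentially many automorphisms. We also use the usual peeling analysis of cores (Molloy 2005), and the rank formula of Coja-Oghlan et al. (2023), which is needed only for Theorems 3 and 4.

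## 3 Preliminaries

### 3.1 Color refinement and 1-WL classes

A partition of the vertices into *cells* is *equitable* if vertices in the same cell have equally many neighbors in each cell. The 1-WL test computes the coarsest equitable partition. Two graphs are 1-WL equivalent exactly when they have equitable partitions with the same cell sizes and neighbor counts. A *1-WL class* is an equivalence class of graphs on $\{1,\dots,n\}$. Fractions of a class always refer to these labeled graphs.

### 3.2 Higher-dimensional WL

We write $(G,\bar v)$ for $G$ with the vertices of the tuple $\bar v$ individualized, and $\equiv_d$ for equivalence under $d$-dimensional WL. This equivalence holds exactly when Duplicator wins the bijective game with $d+1$ pebble pairs (Cai, Fürer, and Immerman 1992; Hella 1996). In each round, Spoiler lifts a pair, Duplicator names a bijection $\pi$ between the vertex sets, and Spoiler places the pair on some $v$ and $\pi(v)$. Duplicator must keep the pebbled map a color-preserving partial isomorphism.

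Let $\operatorname{amb}_d(G)$ be the number of isomorphism types of graphs $G'\equiv_d G$. The *WL dimension* of $G$ is the least $d$ with $\operatorname{amb}_d(G)=1$.

### 3.3 Individualization and refinement

A *$d$-realizable search tree* of $G$ is a prefix-closed set $\mathcal T$ of vertex tuples with two properties.

1. If $\bar v\in\mathcal T$ and $(G,\bar v)\equiv_d(G,\bar w)$, then $\bar w\in\mathcal T$.
2. For some $\bar v\in\mathcal T$, the $d$-WL coloring of $(G,\bar v)$ is discrete, meaning that all vertices have distinct colors.

Suppose the refinement operator, cell selector and node invariant of an IR solver are no stronger than $d$-WL. Then its tree, after pruning by the invariant, has this form (Neuen and Schweitzer 2018, Section 3 and Lemma 3.3 of the arXiv version). To allow perfect automorphism pruning, we count only the orbits of $\operatorname{Aut}(G)$ on $\mathcal T$.

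A layer of GNN-IR scores the vertices from their embeddings and from pooled information, and selects the $k$ best. It individualizes each in a separate copy of the graph, applies message passing, and aggregates the copies vertex by vertex. A readout follows after $L$ layers. We allow arbitrary functions in all these steps.

## 4 Proposed Construction

### 4.1 Templates

A *template* $Q$ is a loopless multigraph with $N$ *sites* and $M$ *links*. The *random template of mean degree $\mu>0$* has $M=\lfloor\mu N/2\rfloor$ links, each an independent uniform ordered pair of distinct sites.

For each site $u$, create a cell $X_u$ of four vertices. For each link $e$, create a cell $Y_e$ of two vertices. If $u$ is an end of $e$, every vertex of $X_u$ must have one neighbor in $Y_e$, and every vertex of $Y_e$ must have two neighbors in $X_u$.

To name the cells without using colors, add a path with $N+M+O(1)$ vertices. Join its $i$-th vertex to the whole $i$-th cell, listing the $X$-cells first. Finally, add an apex adjacent to the whole path. Let $\mathcal K(Q)$ be the set of all labeled graphs of this form. They are connected and have $n=5N+3M+O(1)$ vertices and $O(n)$ edges. By padding the path we obtain every large $n$.

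For large $N$ the apex has the unique largest degree, and the two ends of the path have different degrees. So 1-WL separates all path vertices, and then all cells. The resulting partition is equitable. Hence **$\mathcal K(Q)$ is exactly one 1-WL class**.

### 4.2 The linear system of a member

Identify $X_u$ with $\{u\}\times\mathbb F_2^2$ and $Y_e$ with $\{e\}\times\mathbb F_2$. The edges between these cells form a two-to-one map $\mathbb F_2^2\to\mathbb F_2$. There are six such maps, and they are precisely the nonconstant affine functions.

Let $W_u$ be the space of linear forms on the copy of $\mathbb F_2^2$ at $u$, and let $W=\bigoplus_uW_u$. We call the three nonzero forms in $W_u$ the *directions* at $u$. If $u$ is end $i\in\{0,1\}$ of $e$, then
$$(u,x)\text{ is adjacent to }\bigl(e,\ \ell_{e,i}(x)+b_{e,i}\bigr)$$
for some direction $\ell_{e,i}$ at $u$ and some bit $b_{e,i}$. We denote the graph by $G(\ell,b)$.

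Every labeled member of $\mathcal K(Q)$ admits the same number $24^N2^M$ of identifications. A uniform member is therefore obtained by choosing all directions, all bits and the vertex numbering independently and uniformly.

We identify sets of links with vectors $y\in\mathbb F_2^M$, and put
$$a_e=\ell_{e,0}+\ell_{e,1},\qquad a(y)=\sum_{e\in y}a_e,\qquad y\cdot b=\sum_{e\in y}(b_{e,0}+b_{e,1}).$$
The *dependencies* form the space $D=\{y:a(y)=0\}$. For fixed $\ell$, the isomorphism type of $G(\ell,b)$ is given by the parities $y\cdot b$ with $y\in D$ (Lemma 1).

### 4.3 On choosing the density

The *direction graph* $H$ has the $3N$ directions as vertices, and an edge $\ell_{e,0}\ell_{e,1}$ for each link $e$. We call its components *clusters*. Its mean degree tends to $\lambda=\mu/3$, so the clusters are small when $\mu<3$. We need many dependencies to appear while this is still the case.

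Let $Z$ be the size of a Galton–Watson tree with Poisson$(\lambda)$ offspring. For $\mu\le3$, define
$$\Theta_\mu(\alpha)=3\alpha^2-2\alpha^3-3\,\mathbb E\!\left[\frac{1-(1-\alpha^2)^Z}{Z}\right],\qquad \delta(\mu)=\max_{0\le\alpha\le1}\Theta_\mu(\alpha).$$
We will see that $\dim D/N\to\delta(\mu)$ in probability for $\mu<3$. By Lemma 2, there is $\mu^*<3$ such that $\delta(\mu)>0$ exactly when $\mu>\mu^*$. Numerically, $\mu^*\approx2.89$ and $\delta(3)\approx0.007$. The proofs do not use these values.

## 5 Analysis

Fix $\mu\in(\mu^*,3)$. There is a constant $\gamma=\gamma(\mu)>0$ such that, with probability $1-o(1)$ over the random template $Q$, the class $\mathcal K(Q)$ satisfies Theorems 1–3. In particular, such a class exists for every large $n$. Complete proofs are given in the Appendix.

**Expressive power:** Almost every member is confused with exponentially many others.

**Theorem 1.** *All but a $2^{-\gamma n}$ fraction of the graphs $G\in\mathcal K(Q)$ satisfy $\operatorname{amb}_d(G)\ge2^{\gamma n}$ for every $d\le\gamma n$.*

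*Proof sketch.* A set of links that meets a small linear number of clusters has a sum supported on linearly many sites. Duplicator can therefore hide any change of $b$ that preserves the parities of the small dependencies. These span only a small part of $D$. ∎

The cell size is optimal, since 2-WL identifies every graph whose cells have size at most three (Immerman and Lander 1990).

**Prediction:** The hidden information includes a label that Gaussian elimination computes.

**Theorem 2.** *There is an isomorphism-invariant label $f:\mathcal K(Q)\to\{0,1\}$, computable in polynomial time, such that each of the following predicts $f$ on a uniform member with probability at most $\frac12+2^{-\gamma n}$:*

1. *any function that is constant on $\equiv_d$-classes, where $d\le\gamma n$;*
2. *any GNN-IR with $kL\le\gamma n$ that breaks ties uniformly at random or by smallest vertex number.*

The predictor may depend on $Q$ arbitrarily, so the bound holds for any amount of training data.

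**Runtime analysis:** Solvers may individualize any number of vertices, but must then explore exponentially many branches.

**Theorem 3.** *For all but a $2^{-\gamma n}$ fraction of the graphs $G\in\mathcal K(Q)$, every $d$-realizable search tree with $1\le d\le\gamma\log n$ has at least $2^{\gamma n}$ orbits under $\operatorname{Aut}(G)$.*

*Proof sketch.* Almost all dependencies lie in a subsystem that is almost rigid. Every path to a discrete coloring passes through a point at which a small linear part of this subsystem has been fixed. Just before that point, the locally consistent choices outnumber those explained by automorphisms by an exponential factor. ∎

**The hard window:** The range of densities is exact.

**Theorem 4.** *Fix $\mu>0$ with $\mu\ne3$, and let $2\le d=o(N)$. For a random template $Q$ and a uniform $G\in\mathcal K(Q)$,*
$$\frac1N\log_2\operatorname{amb}_d(G)\ \longrightarrow\ \begin{cases}0,&\mu\le\mu^*,\\ \delta(\mu)>0,&\mu^*<\mu<3,\\ 0,&\mu>3,\end{cases}$$
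*in probability.*

*Proof sketch.* Below $\mu^*$ there are only $o(N)$ independent dependencies. Above $3$ there is a giant cluster, and individualizing one vertex in it exposes almost all of them. ∎

## 6 Conclusion

We have shown that a uniformly random graph from a suitable 1-WL class is as hard for WL and IR, up to constants in the dimension and the exponent, as the known worst-case constructions. Isomorphism within these classes reduces to linear algebra, so the obstacle is specific to the methods. The results are asymptotic and the constants are small. It remains open to treat $\mu=3$, to extend Theorem 3 to linear $d$, and to analyze the uniform distribution on isomorphism types.

## Appendix: Proofs

### A.1 Isomorphisms

For $\beta\in\mathbb F_2^M$, let $b+\beta$ be obtained by adding $\beta_e$ to $b_{e,1}$. A *shift* $\tau\in(\mathbb F_2^2)^N$ is also a linear functional on $W$, written $w\mapsto w(\tau)$. It acts on vertices by
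$$(u,x)\mapsto(u,x+\tau_u),\qquad(e,z)\mapsto(e,z+\ell_{e,0}(\tau)),$$
and fixes the path and the apex. This is an isomorphism from $G(\ell,b)$ to $G(\ell,b+\beta)$ with $\beta_e=a_e(\tau)$. Let $R$ be the span of all $a_e$, and let $K$ be the space of shifts that vanish on $R$.

A subspace $S\subseteq W$ is *local* if it is spanned by directions. A link is *inside* $S$ if both of its directions lie in $S$. For a set $P$ of sites, put $W_P=\bigoplus_{u\in P}W_u$. For a tuple $\bar v$, let $S(\bar v)$ be spanned by $W_u$ for its entries $(u,x)$ and by $\ell_{e,0}$ for its entries $(e,z)$. A shift fixes $\bar v$ exactly when it vanishes on $S(\bar v)$.

**Lemma 1.**

1. *The space $D$, the partition of the links by clusters, and the parities $y\cdot b$ for $y\in D$ are isomorphism invariants on $\mathcal K(Q)$.*
2. *If $y\cdot b=y\cdot b'$ for all $y\in D$, then $G(\ell,b)\cong G(\ell,b')$.*
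3. *If an automorphism maps $\tau\bar v$ to $\tau'\bar v$, then $\tau+\tau'$ agrees on $S(\bar v)$ with an element of $K$.*

*Proof.* An isomorphism $G(\ell,b)\to G(\ell',b')$ preserves every cell. Every permutation of $\mathbb F_2^2$ is affine, so it acts by $x\mapsto g_ux+t_u$ on $X_u$ and by $z\mapsto z+s_e$ on $Y_e$. Preserving adjacency means
$$\ell'_{e,i}\circ g_u=\ell_{e,i},\qquad b_{e,i}+b'_{e,i}=s_e+\ell'_{e,i}(t_u).\tag{1}$$
The first equation shows that $D$ and the clusters are preserved. Summing the second over both ends of all links in $y\in D$ proves part 1.

In part 2, the vector of sums $b_{e,0}+b_{e,1}+b'_{e,0}+b'_{e,1}$ is orthogonal to $D$, so it equals $(a_e(\tau))_e$ for some $\tau$. Apply $\tau$, and then swap the two vertices of $Y_e$ where necessary.

In part 3, equation (1) gives $t\in K$ and $s_e=\ell_{e,0}(t)$. If $\bar v$ meets $Y_e$, then $\ell_{e,0}(\tau+\tau')=s_e$. If $\bar v$ meets $X_u$, then $t_u$ and $\tau_u+\tau'_u$ agree on every direction at $u$ that some link uses. Replacing $t_u$ by $\tau_u+\tau'_u$ at these sites gives the required element of $K$. ∎

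### A.2 The threshold

Let $\varphi(z)=\mathbb E[z^{Z-1};Z<\infty]$ for $z\in[0,1]$. This is the least nonnegative solution of $\varphi=e^{\lambda(z\varphi-1)}$. Put
$$\psi(\alpha)=1-\varphi(1-\alpha^2),\qquad F(\alpha)=-\ln(1-\alpha)-\lambda(\alpha+\alpha^2-\alpha^3).$$

**Lemma 2.**

1. *For $\mu<3$ we have $\delta(\mu)=\max\{0,\Theta_\mu(\alpha_\infty)\}$, where $\alpha_\infty$ is the largest fixed point of $\psi$.*
2. *There is $\mu^*\in(0,3)$ such that, on $(0,3]$, we have $\delta(\mu)>0$ exactly when $\mu>\mu^*$.*
3. *For $\mu>3$, the map $\psi$ has exactly one fixed point in $[0,1]$.*

*Proof.* Every fixed point of $\psi$ is a zero of $F$. We have
$$(1-\alpha)F'(\alpha)=1-\lambda(1-\alpha)^2(1+3\alpha).$$
The polynomial $(1-\alpha)^2(1+3\alpha)$ increases from $1$ to $256/243$ on $[0,1/9]$ and then decreases to $0$. Also $F(0)=0$, and $F(\alpha)\to\infty$ as $\alpha\to1$.

If $\lambda>1$, then $F$ first decreases and then increases, so it has one positive zero. As $\psi(0)>0$ and $\psi(1)<1$, part 3 follows.

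If $\lambda\le1$, the function $t-e^{\lambda(zt-1)}$ is increasing on $[0,1]$. Taking $t=1-\alpha$ and $z=1-\alpha^2$ shows that $\psi(\alpha)-\alpha$ has the sign of $-F(\alpha)$. Differentiation gives
$$\Theta_\mu'(\alpha)=6\alpha\,(\psi(\alpha)-\alpha).$$
For $\lambda<1$, the function $F$ is negative on at most one interval, whose right end is then its largest zero. Since $\Theta_\mu(0)=0$, this proves part 1.

The quantity $(1-z^Z)/Z$ decreases in $Z$ and is at most $1/Z$. Hence $\delta$ is nondecreasing and continuous. For $\lambda\le243/256$ we have $F\ge0$, so $\delta=0$. For $\lambda=1$ we have $F(\alpha)=-\alpha^2/2+O(\alpha^3)$, so $\Theta_3$ increases near $0$ and $\delta(3)>0$. This proves part 2. ∎

### A.3 The random system

In probability estimates we allow loops in $Q$, so that the $2M$ directions $\ell_{e,i}$ are independent and uniform among all $3N$. Having no loops has probability bounded away from zero. Conditioning on it therefore multiplies our bounds on probabilities and expectations by at most a constant.

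**A local recursion.** The *siblings* of a direction are the other two directions at its site. For a set $A$ of directions, let $\Gamma(A)$ contain every direction whose cluster has *another* direction with both siblings in $A$. If $\mu>3$, let $\Gamma(A)$ also contain the giant cluster. Let $A_r$ and $B_r$ be the $r$-th iterates of $\Gamma$ on the set of all directions and on the empty set. By monotonicity, $B_r\subseteq A_r$ and $A_{r+1}\subseteq A_r$.

We use the standard local convergence of sparse random graphs, under which the giant component corresponds to the infinite trees (van der Hofstad 2024, Chapter 2). It shows that the clusters reached from a random direction by boundedly many steps to siblings converge to independent Poisson$(\lambda)$ trees. So, for fixed $r$, a random direction lies in $A_r$ with limiting probability $\alpha_r=\psi^r(1)$, and in $B_r$ with limiting probability $\psi^r(0)$. Such events are independent in the limit when they concern disjoint branches.

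Let $\rho$ be the dimension of the cycle space of $H$. For a set $E$ of links, let $U(E)$ be the span of their directions. Define the *surplus*
$$\Delta=\max_E\bigl(|E|-\dim U(E)\bigr).$$
Since $a_e\in U(E)$ for $e\in E$, we have $\Delta\le\dim D$. A family of clusters *covers* a site if its union contains all three directions of that site.

**Lemma 3.** *Fix $\mu<3$ and a sufficiently small $\eta>0$, and let $m=\lfloor\eta N\rfloor$. With probability $1-e^{-\Omega(N)}$, the pair $(Q,\ell)$ is* good, *meaning that:*

- **(G1)** $\rho\le m/20$;
- **(G2)** *for $m\le j\le2m$, any $j$ clusters cover at most $0.6j$ sites;*
- **(G3)** $\delta(\mu)N-m/100\le\Delta\le\dim D\le\delta(\mu)N+m/100$.

*Proof.* Resampling one link changes each of $\rho$, $\Delta$ and $\dim D$ by at most one. By the bounded differences inequality, it suffices for (G1) and (G3) to bound their expectations up to $o(N)$.

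*(G1).* The expected number of cycles of $H$ is at most $\sum_j\lambda^j=O(1)$.

*(G2).* Fix $2m$ directions. Explore their clusters one direction at a time, revealing the edges at that direction. If the clusters contain more than $v$ directions, the first $v$ steps reveal at least $v-2m$ edges. The number revealed is dominated by $\operatorname{Bin}(vM,2/(3N-v))$.

When $v/N$ and $m/v$ are small, the Chernoff bound makes this event have probability at most $e^{-cv}$, where $c>0$ depends only on $\lambda$. Take $v=\lceil(5/c)\,m\ln(1/\eta)\rceil$. There are at most $(5/\eta)^{2m}$ starting sets. So, except with probability $(25\eta^3)^m$, any $2m$ clusters contain at most $v$ directions.

The law of $H$ is invariant under permutations of the directions. We may therefore fix $H$ with this property and regard the sites as a uniform partition into triples. Put $i=\lceil0.6j\rceil$. The probability that some $j$ clusters cover $i$ sites is at most
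$$\binom{3N}{j}\binom Ni\Bigl(\frac v{3N}\Bigr)^{3i}\le\Bigl(O\bigl(\eta^{0.2}\ln^{1.8}(1/\eta)\bigr)\Bigr)^j\le2^{-j}.$$
Summing over $j$ proves (G2).

*Lower bound in (G3).* Suppose that $j$ clusters contain $h$ directions and cover $s$ sites. They contain at least $h-j$ links, and their directions span a space of dimension $h-s$. Hence $\Delta\ge s-j$.

Consider the sites whose three directions lie in $A_{r+1}$. Their expected number is $(\alpha_{r+1}^3+o(1))N$. Every cluster meeting such a site has at least two directions with both siblings in $A_r$. Therefore
$$\liminf_{N\to\infty}\frac{\mathbb E\Delta}N\ge\alpha_{r+1}^3-3\,\mathbb E\!\left[\frac{\Pr(\operatorname{Bin}(Z,\alpha_r^2)\ge2\mid Z)}{Z}\right].$$
As $r\to\infty$, we have $\alpha_r\downarrow\alpha_\infty$. With $z=1-\alpha_\infty^2$, so that $\varphi(z)=1-\alpha_\infty$, the right side tends to
$$\alpha_\infty^3+3\alpha_\infty^2\varphi(z)-3\,\mathbb E\bigl[(1-z^Z)/Z\bigr]=\Theta_\mu(\alpha_\infty).$$
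Since $\Delta\ge0$, Lemma 2 gives the bound.

*Upper bound in (G3).* We use the following case of Theorem 1.1 of Coja-Oghlan et al. (2023).

> Let $\xi$ be a positive integer random variable with finite third moment, mean $\bar\xi$ and generating function $g$. For $q$ divisible by three, draw $q$ independent copies of $\xi$ and an independent Poisson$(\bar\xi q/3)$ number of rows. Condition on the copies summing to three times the number of rows. Take a uniform $0/1$ matrix with these column sums and all row sums three. Its rank over $\mathbb F_2$, divided by $q$, converges in probability to
> $$1-\max_{0\le\alpha\le1}\Bigl[g(1-\alpha^2)-\tfrac{\bar\xi}3\,(1-3\alpha^2+2\alpha^3)\Bigr].$$

Let $C$ be the matrix with a row for each site and a column for each cluster, whose entries count their common directions modulo two. The only relations among directions in $W$ are that the three at a site sum to zero. Factoring by $R$ identifies the directions within each cluster. There are $3N-M+\rho$ clusters, so
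$$2N-\dim R=3N-M+\rho-\operatorname{rank}C.$$
Equivalently, $\dim D=N+\rho-\operatorname{rank}C$.

Given the cluster sizes, $C$ comes from the bipartite configuration model with these column degrees and row degrees three. The number of clusters of size $s$ is $(3\Pr(Z=s)/s+o(1))N$ in probability, and $Z$ has exponential tails. Choose $\Pr(\xi=s)$ proportional to $\Pr(Z=s)/s$, and $q=3N\,\mathbb E[1/Z]+O(1)$.

After reordering, our degree sequence and the one in the quoted theorem differ in $o(N)$ half-edges with high probability. The two configuration models can thus be coupled to differ in $o(N)$ entries. Conditioning on simplicity does not change the limit of the rank: simplicity has probability bounded away from zero, and the rank is concentrated because a switching changes it by $O(1)$.

Finally, $\bar\xi=1/\mathbb E[1/Z]$ and $g(z)=\bar\xi\,\mathbb E[z^Z/Z]$. Substitution gives $\operatorname{rank}C/N\to1-\delta(\mu)$. Hence $\mathbb E\dim D=(\delta(\mu)+o(1))N$. ∎

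**Choice of template.** For Theorems 1–3, fix $\eta<\delta(\mu)/4$ small enough for Lemma 3. The expected number of cycles of length $j$ in $Q$ is at most $3^j$. By Markov's inequality, with probability $1-o(1)$ the template has both of the following properties.

- All but an $e^{-\Omega(N)}$ fraction of the choices of $\ell$ are good.
- There are at most $N^{2/3}$ cycles of length at most $\frac12\log_3N$.

We fix such a template, and take $\gamma$ sufficiently small in terms of $\eta$.

### A.4 A strategy for Duplicator

Let $S$ be a local subspace, and let $\mathcal Y$ be the space of all sets of links that are not inside $S$. Let $J\ge1$. Let $\kappa:\mathcal Y\to\mathbb N$ satisfy
$$\kappa(0)=0,\qquad\kappa(\{e\})\le1,\qquad\kappa(y+y')\le\kappa(y)+\kappa(y').$$
For a set $P$ of sites, put
$$\mathcal Y_P=\{y\in\mathcal Y:\kappa(y)\le J,\ a(y)\in S+W_P\}.$$

**Lemma 4.** *Suppose there are no $y\in\mathcal Y$ and $P$ with $J<\kappa(y)\le2J$, $|P|\le2d+2$ and $a(y)\in S+W_P$. Let $S(\bar v)\subseteq S$.*

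1. *If $\beta$ vanishes on the links inside $S$ and is orthogonal to $\mathcal Y_\emptyset$, then $(G(\ell,b),\bar v)\equiv_d(G(\ell,b+\beta),\bar v)$.*
2. *If some site $u$ has $W_u\not\subseteq S$ and $\mathcal Y_{\{u\}}=\{0\}$, then the $d$-WL coloring of $(G(\ell,b),\bar v)$ is not discrete.*

*Proof.* By the hypothesis, $\mathcal Y_P$ is a subspace whenever $|P|\le2d+2$. Call a shift $\tau$ *$P$-consistent* if it vanishes on $S$ and
$$a(y)(\tau)=\textstyle\sum_{e\in y}\beta_e\qquad\text{for all }y\in\mathcal Y_P.$$
The zero shift is $\emptyset$-consistent, and consistency passes to subsets of $P$.

Let $\tau$ be $P$-consistent, and let $P\subseteq P'$ with $|P'|\le2d+2$. Prescribe a linear functional to equal $\tau$ on $S+W_P$ and to send $a(y)$ to $\sum_{e\in y}\beta_e$ for $y\in\mathcal Y_{P'}$. These prescriptions are compatible, since any $y\in\mathcal Y_{P'}$ with $a(y)\in S+W_P$ lies in $\mathcal Y_P$. Extending the functional to $W$ gives a $P'$-consistent shift that agrees with $\tau$ on $P$.

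Now let $P$ consist of the sites of the pebbled $X$-cells and both ends of the links of the pebbled $Y$-cells. Duplicator maintains a $P$-consistent shift that maps each pebbled vertex to its partner. After a pair is lifted, she treats each cell separately. She extends the shift to the at most two sites of that cell, and maps the cell by this extension. She fixes the path and the apex. This defines a bijection, and the invariant holds after any choice by Spoiler.

Consistent shifts fix $\bar v$, so colors are preserved. If $Y_e$ is pebbled, then either $\{e\}\in\mathcal Y_P$ or $e$ is inside $S$. In both cases $a_e(\tau)=\beta_e$, so adjacency to $Y_e$ is preserved. This proves part 1.

For part 2, take $\beta=0$ and a shift $\tau$ that vanishes on $S$ and has $\tau_u\ne0$. It is $\{u\}$-consistent. So Duplicator wins from the position pairing $(u,0)$ with $(u,\tau_u)$, and these two vertices have the same color. ∎

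### A.5 Proof of Theorem 1

Let $\ell$ be good. Take $S=0$ and $J=m$, and let $\kappa(y)$ be the number of clusters containing a link of $y$.

Call a direction *odd* for $y$ if it has odd degree in the subgraph $y$ of $H$. The component of $a(y)$ at a site vanishes exactly when that site has zero or three odd directions. Every acyclic cluster containing a link of $y$ has at least two odd directions.

Suppose that $m<\kappa(y)\le2m$ and that $a(y)$ is nonzero at $w$ sites. Counting odd directions and using (G2) gives
$$2(\kappa(y)-\rho)\le3\cdot0.6\,\kappa(y)+2w.$$
By (G1), $w\ge m/20$. So Lemma 4 applies for all $d\le m/50$ when $N$ is large.

Put $D_0=\mathcal Y_\emptyset=\{y\in D:\kappa(y)\le m\}$, which is a subspace. If some element of $D_0$ meets a cluster, then a random element meets it with probability at least $1/2$. So all of $D_0$ lies in at most $2m$ clusters, and these cover at most $1.2m$ sites. The map sending $y\in D_0$ to its set of sites with three odd directions is linear, and its kernel lies in the cycle space of $H$. Thus $\dim D_0\le1.2m+\rho\le2m$.

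For every $\beta$ orthogonal to $D_0$, Lemma 4 gives $G(\ell,b)\equiv_dG(\ell,b+\beta)$. By Lemma 1, choices of $\beta$ that induce different functionals on $D$ give non-isomorphic graphs. With (G3) we obtain
$$\log_2\operatorname{amb}_d(G)\ge\dim D-\dim D_0\ge(\delta(\mu)-3\eta)N\qquad\text{for }d\le m/50.\tag{2}$$
Since $\eta<\delta(\mu)/4$ and $n=\Theta(N)$, the theorem follows. ∎

### A.6 Proof of Theorem 2

Given a member of the class, find its cells by 1-WL and read off $\ell$ and $b$. Compute the reduced echelon basis of $D$, and let $y^*$ be its first vector with the largest value of $\kappa$. Define $f=y^*\cdot b$, and $f=0$ if $D=0$. This takes polynomial time and is invariant by Lemma 1.

If $\ell$ is good, then $D_0$ is a proper subspace of $D$, so $y^*\notin D_0$. Choose $\beta$, depending only on $\ell$, that is orthogonal to $D_0$ but not to $y^*$. The map $b\mapsto b+\beta$ preserves the uniform distribution and flips $f$. It also preserves the $\equiv_d$-class for $d=\lfloor m/50\rfloor$. So a predictor with the same output distribution on $G=G(\ell,b)$ and $G'=G(\ell,b+\beta)$ is correct with probability exactly $1/2$, given $\ell$. This proves part 1.

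For part 2, regard GNN-IR as selecting its vertices one at a time, and let $\bar v$ list those selected so far. By induction, every embedding of a vertex in every copy is a function of its stable 1-WL color in $(G,\bar v)$ and of the color histogram. The next vertex is chosen from a set of tied vertices, which is a union of color cells.

Under either tie-breaking rule, the conditional probability of choosing $v$ depends only on its color and the histogram. This is immediate for uniform tie-breaking. For the smallest-number rule, recall that the numbering is uniform and independent of $(\ell,b)$. The probability of a sequence of choices then depends only on the sizes of the intersections of the tied sets and on which of these sets contain the chosen vertices. The colors determine these data.

Couple the runs on $G$ and $G'$ through Duplicator's bijections, leaving one pebble pair on each selected vertex. As $kL+2\le d+1$, two pairs always remain free, so each bijection preserves the stable 1-WL colors. The coupling therefore has the correct marginals, and the two runs give the same output. ∎

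### A.7 Proof of Theorem 3

Let $\ell$ be good, let $\mathcal T$ be a $d$-realizable search tree, and let $(v_1,\dots,v_s)\in\mathcal T$ give a discrete coloring. Put $\bar v_t=(v_1,\dots,v_t)$ and $J=\lfloor\frac14\log_3N\rfloor$.

**Step 1: a closure along the search path.** We grow a local subspace $S$ from $0$, adding one direction at a time. First, for every cycle of $Q$ of length at most $2J$, add both directions of one of its links. From then on, any set of at most $2J$ links not inside $S$ is a forest in $Q$.

For $t=0,\dots,s$, add at most two directions so that $S(\bar v_t)\subseteq S$. Then apply the following rules as long as possible, giving priority to the first, and call the result $S_t$.

- **(P)** If a link has exactly one of its directions in $S$, add the other.
- **(A)** If $y$ is a set of links not inside $S$, with $J<|y|\le2J$ and $a(y)\in S+W_P$ for some $P$ with $|P|\le2d+2$, add the nonzero components of $a(y)$ at the sites of $P$.

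We call the directions added for short cycles or by (A) *auxiliary*.

After an application of (A) we have $a(y)\in S$. At a leaf of the forest $y$, the component of $a(y)$ is a direction of the leaf link, so (P) puts that link inside $S$. Deleting the link from $y$ keeps $a(y)\in S$. Repeating this, all links of $y$ end up inside $S$. So (A) is applied at most $M/J$ times. As $d\le\gamma\log n$, the number $z$ of auxiliary directions satisfies
$$z\le2N^{2/3}+(2d+2)M/J\le m/100.$$

Each $S_t$ satisfies the hypothesis of Lemma 4 with $\kappa(y)=|y|$. Moreover, $\mathcal Y_P=\{0\}$ when $|P|\le1$. Otherwise a nonempty forest in $\mathcal Y_P$ would have a leaf outside $P$, and (P) would apply to its link. By part 2 of Lemma 4, discreteness forces $S_s=W$.

**Step 2: counting orbits.** Let $I(S)$ be the span of the $a_e$ with $e$ inside $S$, and put
$$\Psi(S)=\dim(R\cap S)-\dim I(S).$$
Let $T$ be the space of shifts that vanish on $I(S_t)$. It contains $K$. Writing $|_{S}$ for restriction to $S$, we have
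$$\Psi(S_t)=\dim T|_{S_t}-\dim K|_{S_t}.$$

For $\tau\in T$, the vector $\beta=(a_e(\tau))_e$ vanishes on the links inside $S_t$. Lemma 4 gives
$$(G(\ell,b),\bar v_t)\equiv_d(G(\ell,b+\beta),\bar v_t)\cong(G(\ell,b),\tau\bar v_t).$$
Hence $\tau\bar v_t\in\mathcal T$.

The values of $\tau\in T$ on $S_t$ are determined by its values on $S(\bar v_t)$ and on the auxiliary directions, because $\tau$ agrees on the two directions of every link used by (P). By part 3 of Lemma 1, the binary logarithm of the number of orbits on $\mathcal T$ is therefore at least
$$\dim T|_{S(\bar v_t)}-\dim K|_{S(\bar v_t)}\ge\Psi(S_t)-z.\tag{3}$$

**Step 3: an almost rigid subsystem.** Let $E$ attain the surplus $\Delta$, and put $U=U(E)$. Let $R_E$ and $R'$ be the spans of the $a_e$ with $e\in E$ and $e\notin E$, respectively. Since $\dim R'\le M-|E|$,
$$\dim D=M-\dim R\ge|E|-\dim R_E+\dim(R_E\cap R').$$
By (G3), it follows that
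$$(\dim U-\dim R_E)+\dim(R_E\cap R')\le\dim D-\Delta\le m/50.$$
Thus $R_E$ has codimension at most $m/50$ in $U$, and $\dim(U\cap R')\le m/50$.

For a local subspace $X$, let $e(X)$ be the number of links inside it. Take $X=S\cap U$, which is local. Split $I(S)=I_E+I'$ according to whether the links belong to $E$. Then $I_E\subseteq X$, $\dim I_E\le e(X)$ and $I'\subseteq R'$. Hence $I(S)\cap X=I_E+(I'\cap X)$ has dimension at most $e(X)+m/50$. Since $R\cap S$ contains both $R_E\cap X$ and $I(S)$,
$$\Psi(S)\ge\dim(R_E\cap X)-\dim(I(S)\cap X)\ge\dim X-e(X)-m/25.\tag{4}$$

**Step 4: a point where $\Psi$ is large.** Suppose the directions of a local subspace $X$ meet $j$ clusters, and $X$ contains $W_u$ for exactly $p$ sites. Then $X$ has $\dim X+p$ directions. They induce a subgraph of $H$ with at least $j$ components, so
$$\dim X-e(X)\ge j-p-\rho.\tag{5}$$

If $U$ met at most $m$ clusters, then (G1), (G2) and (5) would give $\Delta\le0.6m+\rho<m$. This contradicts (G3), so $U$ meets more than $m$ clusters.

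As $S$ grows from $0$ to $W$, each step adds at most two directions to $X=S\cap U$. At some step, therefore, $X$ meets $m$ or $m+1$ clusters. At that step, (G1), (G2), (4) and (5) give
$$\Psi(S)\ge0.4m-m/20-m/25\ge0.3m.$$

Adding any direction raises $\Psi$ by at most one. An application of (P) does not raise it, since it also increases $\dim I(S)$. In particular, $\Psi\le z$ until $S_0$ is reached, so the step just found comes later. Let $S_t$ be the last completed stage before it. Then $\Psi(S_t)\ge0.3m-z-2$. By (3), the tree has at least $2^{0.3m-2z-2}\ge2^{m/4}$ orbits. ∎

### A.8 Proof of Theorem 4

Let $G'\equiv_2G(\ell,b)$. Then $G'$ is isomorphic to some $G(\ell',b')$. Two links $e$ and $e'$ have the same direction at a common site $u$ exactly when some vertex of $Y_e$ and some vertex of $Y_{e'}$ have two common neighbors in $X_u$. This is detected by 2-WL. Since $\mathrm{GL}_2(\mathbb F_2)$ induces all permutations of the three directions, we may take $\ell'=\ell$. Lemma 1 then gives $\log_2\operatorname{amb}_d(G)\le\dim D$ for all $d\ge2$.

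**The case $\mu<3$.** Combine this upper bound with (G3) and (2). Both hold for every sufficiently small $\eta$, whether or not $\delta(\mu)$ is positive. Letting $\eta\to0$ gives the limit $\delta(\mu)$.

**The case $\mu>3$.** Individualize a vertex $v\in Y_{e_0}$, where the link $e_0$ lies in the giant cluster. Let $S$ be the smallest local subspace that contains the directions of $e_0$ and is closed under (P). By induction along this closure, the stable 1-WL coloring of $(G,v)$ has two properties:

- the color of $(u,x)$ determines the value at $x$ of every direction in $S\cap W_u$;
- the two vertices of $Y_e$ have different colors whenever $e$ is inside $S$.

Choose one vertex $x_u$ in each $X_u$. For $y\in D$, the parity $y\cdot b$ equals the parity of the number of links $e\in y$ whose two chosen vertices have different neighbors in $Y_e$. If all links of $y$ are inside $S$, this number can be read from the colors and their neighbor counts.

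Now suppose $G(\ell,b')\equiv_2G(\ell,b)$. Keeping one pebble on $v$ gives a vertex $v'$ with $(G(\ell,b'),v')\equiv_1(G(\ell,b),v)$. Hence $y\cdot b'=y\cdot b$ for all dependencies $y$ whose links are inside $S$. By Lemma 1, $\log_2\operatorname{amb}_2(G)$ is at most the number $\nu$ of links that occur in some dependency and are not inside $S$.

Let $y\in D$. The siblings of an odd direction are odd, and its cluster contains another odd direction. By induction, all odd directions lie in every $A_r$. On the other hand, every cluster meeting $B_r$ lies in $S$. So each link counted by $\nu$ lies in a non-giant cluster that has a cycle or meets $A_r\setminus B_r$.

By local convergence, the non-giant clusters that have a cycle or more than $s$ directions contain at most $(\varepsilon_s+o(1))N$ links in expectation, where $\varepsilon_s\to0$ as $s\to\infty$. Therefore
$$\limsup_{N\to\infty}\frac{\mathbb E\nu}{N}\le\varepsilon_s+3s\bigl(\psi^r(1)-\psi^r(0)\bigr).$$
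By part 3 of Lemma 2, the last term tends to zero as $r\to\infty$. Letting $s\to\infty$ gives $\mathbb E\nu=o(N)$, and Markov's inequality completes the proof. ∎
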